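# Exact order of convergence of symmetric rank-one methods based on modified secant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified secant conditions were introduced to accelerate quasi-Newton methods. We determine whether they raise the order of convergence of the symmetric rank-one (SR1) method in $n\ge2$ variables, near a nondegenerate minimizer of a function with Lipschitz third derivatives. With the condition of Zhang, Deng and Chen, every convergent unit-step run that satisfies the usual denominator condition has R-order at least $\omega_n$, the positive root of $t^{n+1}=t^{n-1}+2$. This exceeds the classical secant order $\rho_n$, the positive root of $t^{n+1}=t^n+1$. No linear independence of the steps is assumed, and the bound extends to a trust region method with bounded matrices. For the standard choices of the correction vector and a nonzero third derivative at the minimizer, the order is exactly $\omega_n$ for almost every direction of the initial errors, when their sizes are small and suitably balanced. From such data, the Wei–Li–Qi, Li–Fukushima and ordinary secant conditions give exactly $\rho_n$.

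*AMS* 2020 *Mathematics Subject Classification.* 90C53, 90C30, 65K05

*Key words and phrases.* Unconstrained optimization, symmetric rank-one method, modified secant conditions, R-order of convergence, trust region method.

## §1. Introduction

We are concerned with the problem
$$\text{minimize}\quad f(x),\qquad x\in\boldsymbol R^n,\quad n\ge2, \tag{1.1}$$
where $f$ has gradient $g$ and Hessian $H$. Write $g_k=g(x_k)$. A quasi-Newton method with unit steps takes
$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-g_k. \tag{1.2}$$
The ordinary secant condition is $B_{k+1}s_k=y_k$, where $y_k=g(x_k+s_k)-g_k$. A modified secant condition replaces $y_k$ by a nearby vector $z_k$. The corresponding symmetric rank-one (SR1) update is
$$B_{k+1}=B_k+\frac{(z_k-B_ks_k)(z_k-B_ks_k)^T}{(z_k-B_ks_k)^Ts_k}. \tag{1.3}$$
Following Narushima [8], we call this method MSR1.

Zhang, Deng and Chen [15] (see also [16]) and Wei, Li and Qi [12] built $z_k$ from function values, and Li and Fukushima [7] used a shift. Yuan and Byrd [14] studied related updates. The hope behind the use of function values is faster convergence at no extra evaluation cost. In one variable it is justified, because cubic interpolation converges quadratically [9, §3.5]. In several variables the function values improve only one of the $n$ components of $y_k$. To our knowledge, no gain in order has been proved for any of these conditions when $n\ge2$.

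The benchmark is the positive root $\rho_n$ of
$$t^{n+1}=t^n+1.$$
It is the R-order obtained for the sequential secant method under a linear independence assumption [10]. Griewank, Schlenkrich and Walther [3] reached it without that assumption for an adjoint update, and described it as the best rate to be expected on general nonlinear systems. The larger order $\rho_{n-1}$ is known when more information is used: exact line searches, under an assumption on the iterates (Ritter [11]), or exact extreme eigenpairs involving the true Hessian (Kumada, Marumo and Takeda [6]).

For SR1, Conn, Gould and Toint [2] proved convergence of the matrices under a denominator condition and uniform linear independence of the steps. Khalfan, Byrd and Schnabel [5] dropped the independence. For bounded positive definite matrices they obtained $(n+1)$-step superlinear and $2n$-step quadratic convergence, and [1] treats trust regions. Ye et al. [13] gave explicit superlinear rates for SR1 with a correction strategy. Narushima [8] carried the theory of [1, 2] over to all three modified conditions by treating $z_k-y_k$ as a perturbation. His rates are therefore those of the unmodified method, and his matrix estimate yields at best the order $\rho_n$.

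In this paper we show that one of the three conditions raises the order, and that the other two do not. Let $\omega_n$ be the positive root of
$$t^{n+1}=t^{n-1}+2.$$
Substitution gives $\rho_n<\omega_n<\rho_{n-1}$.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\rho_n$ | 1.4656 | 1.3803 | 1.3247 | 1.2852 |
| $\omega_n$ | 1.5214 | 1.4142 | 1.3479 | 1.3022 |

We work near a nondegenerate minimizer and assume Lipschitz third derivatives.

- With the Zhang–Deng–Chen condition, every convergent run that satisfies the denominator condition has R-order at least $\omega_n$. For the whole class of conditions in [8], the R-order of such a run is at least $\rho_n$ (Theorem 3.1).
- Both bounds are exact when the third derivative at the minimizer is nonzero and the correction vector is $s_k$ or $y_k$. Within a two-parameter family containing all four conditions, the Zhang–Deng–Chen condition is the only one with order above $\rho_n$. Exactness holds for almost every direction of the initial errors, in a specified range of small sizes. Here the denominator condition is proved rather than assumed (Theorem 4.1 and Corollary 4.1).
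- The lower bounds on the order also hold for the trust region method of [8], if in addition the matrices are bounded (Theorem 5.1).

Section 2 estimates the errors of the secant conditions. Sections 3–5 prove the three results in turn, and Section 6 discusses their limits.

Norms are Euclidean or spectral, and $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ are the singular values of $E$. The letter $C$ denotes positive constants independent of $k$, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. A sequence $x_k\to x_*$ has *R-order at least* $t$ if $\limsup\|x_k-x_*\|^{1/t^k}<1$. It has *R-order exactly* $t$ if $-\log\|x_k-x_*\|\asymp t^k$ for large $k$.

## §2. Modified secant conditions and their errors

We consider the family
$$z_k=y_k+\kappa\,\frac{\eta_k}{s_k^Tu_k}\,u_k+\nu\|g_k\|s_k, \tag{2.1}$$
$$\eta_k=2\bigl(f(x_k)-f(x_k+s_k)\bigr)+\bigl(g_k+g(x_k+s_k)\bigr)^Ts_k .$$
Here $\kappa$ and $\nu$ are real constants. The correction vector $u_k$ satisfies $|s_k^Tu_k|\ge\gamma\|s_k\|\|u_k\|>0$ for a fixed $\gamma>0$. The four conditions of Section 1 are:

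- ordinary: $(\kappa,\nu)=(0,0)$;
- Wei–Li–Qi: $(\kappa,\nu)=(1,0)$;
- Zhang–Deng–Chen: $(\kappa,\nu)=(3,0)$;
- Li–Fukushima: $\kappa=0$, $\nu>0$.

Let $x_*$ be a local solution of (1.1) and $H_*=H(x_*)$. Put
$$e_k=\|x_k-x_*\|,\qquad e_k^+=\|x_k+s_k-x_*\|,\qquad \varepsilon_k=\max\{e_k,e_k^+\},$$
$$E_k=B_k-H_*,\qquad d_k=\frac{s_k}{\|s_k\|},\qquad w_k=\frac{z_k-H_*s_k}{\|s_k\|},\qquad r_k=\frac{z_k-B_ks_k}{\|s_k\|}.$$
The matrices are symmetric, and (1.3) becomes
$$E_{k+1}=E_k+\frac{r_kr_k^T}{r_k^Td_k},\qquad r_k=w_k-E_kd_k. \tag{2.2}$$
In particular $E_{k+1}d_k=w_k$.

**Assumption.**

*A1. The function $f$ has Lipschitz continuous third derivatives near $x_*$, $g(x_*)=0$, and $H_*$ is positive definite.*

*A2. There is $c\in(0,1]$ such that $|r_k^Td_k|\ge c\|r_k\|>0$ for all large $k$.*

*A3. The sequence $\{x_k\}$ converges to $x_*$.*

Assumption A2 is the denominator condition used in [1, 2, 5, 8]. Let $T$ be the third derivative of $f$ at $x_*$, and let $T[s,s]$ be the vector with $v^TT[s,s]=T[s,s,v]$ for all $v$.

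**Lemma 2.1.** *Suppose that A1 holds, that $z_k$ is given by (2.1), and that $\varepsilon_k$ is sufficiently small. Then*
$$\|z_k-y_k\|\le C\varepsilon_k\|s_k\|. \tag{2.3}$$
*If $(\kappa,\nu)=(3,0)$, then*
$$|d_k^Tw_k|\le C(e_k^++\varepsilon_k^2). \tag{2.4}$$
*If $u_k=s_k$ or $u_k=y_k$, then for every $(\kappa,\nu)$*
$$w_k=\|s_k\|W(d_k)+O(e_k^++\varepsilon_k^2), \tag{2.5}$$
*where, with $M=I$ or $M=H_*$ respectively,*
$$W(s)=-\frac12T[s,s]+\frac\kappa6\,\frac{T[s,s,s]}{s^TMs}\,Ms+\nu\|H_*s\|s. \tag{2.6}$$

*Proof.* We omit the index $k$. Expansion about $x+s$ gives
$$y=H(x+s)s-\tfrac12T[s,s]+O(\varepsilon\|s\|^2).$$
With $\varphi(t)=f(x+ts)$, integration by parts gives
$$\eta=\int_0^1t(1-t)\varphi'''(t)\,dt=\tfrac16T[s,s,s]+O(\varepsilon\|s\|^3).$$
We also have $\|s\|\le2\varepsilon$, $H(x+s)=H_*+O(e^+)$ and $\|g(x)\|=\|H_*s\|+O(e^++\varepsilon^2)$. These estimates imply (2.3). For $(\kappa,\nu)=(3,0)$ the cubic terms cancel in $s^Tz=s^Ty+3\eta$, which proves (2.4). Finally, $y/(s^Ty)=H_*s/(s^TH_*s)+O(\varepsilon/\|s\|)$, and (2.5) follows by substitution. □

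Condition (2.3) defines the unified class of [8]. Under A1 it implies
$$\|w_k\|\le C\varepsilon_k. \tag{2.7}$$

## §3. Lower bounds on the order of MSR1

We begin with two lemmas on a single update. In both, $E$ is symmetric, $d$ is a unit vector, and
$$r=w-Ed,\qquad |r^Td|\ge c\|r\|>0,\qquad E_+=E+\frac{rr^T}{r^Td}.$$
The constants depend only on $n$ and $c\in(0,1]$.

**Lemma 3.1.** *Let $\Lambda=6/c^2$ and $V(E)=\sum_{i=1}^n\Lambda^i\sigma_i(E)$. Then*
$$V(E_+)\le V(E)-\|r\|+C\|w\|.$$

*Proof.* The symmetric matrix $N=wd^T+dw^T-(d^Tw)dd^T$ satisfies $Nd=w$ and $\|N\|\le3\|w\|$. Replacing $E,E_+,w$ by $E-N,E_+-N,0$ leaves $r$ unchanged. Since $V$ is Lipschitz continuous, we may assume $w=0$. Then $E_+d=0$, so $\sigma_n(E_+)=0$.

Write $\sigma_i=\sigma_i(E)$, and let $j$ be the largest index with $\sigma_j>c\|r\|/2$. It exists because $\sigma_1\ge\|r\|$. For $i<j$ we use
$$\sigma_i(E_+)\le\sigma_i+\|r\|/c.$$

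For $j\le i<n$, let $X$ be the span of the eigenvectors belonging to $\sigma_{i+1},\dots,\sigma_n$. Let $d'$ be the component of $d$ orthogonal to $X$. From
$$c\|r\|\le|d^TEd|\le\sigma_{i+1}+\|d'\|\|r\|$$
we get $\|d'\|\ge c/2$. Hence a unit vector $v+ad$ with $v\in X$ has $|a|\le2/c$ and $\|v\|\le3/c$. Moreover,
$$\|E_+(v+ad)\|=\Bigl\|\Bigl(I-\frac{rd^T}{r^Td}\Bigr)Ev\Bigr\|\le\frac2c\cdot\frac3c\,\sigma_{i+1}.$$
The space spanned by $X$ and $d$ has dimension $n-i+1$, so the minimax principle gives $\sigma_i(E_+)\le\Lambda\sigma_{i+1}$.

Adding these bounds, we obtain
$$V(E)-V(E_+)\ge\Lambda^j\sigma_j-\frac{\|r\|}c\sum_{i<j}\Lambda^i\ge\Lambda^{j-1}\Bigl(\frac3c-\frac2c\Bigr)\|r\|\ge\|r\|.\qquad\square$$

Put $D_j(E)=\sigma_1(E)\cdots\sigma_j(E)$, $D_0=1$ and $D_{-1}=0$. Up to factors depending on $n$, $D_j(E)$ is the largest modulus of a minor of $E$ of order $j$.

**Lemma 3.2.** *Let $a\ge\|w\|$ and $D_j=D_j(E)$. Then*
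$$(\|r\|+a)D_j(E_+)\le C(D_{j+1}+aD_j+a^2D_{j-1}),\qquad 0\le j<n, \tag{3.1}$$
$$(\|r\|+a)D_n(E_+)\le C(|d^Tw|D_n+a^2D_{n-1}). \tag{3.2}$$
*If $E$ is nonsingular, then*
$$-(r^Td)\det E_+=(d^Tw-w^TE^{-1}w)\det E. \tag{3.3}$$

*Proof.* We use the identity
$$\begin{pmatrix}E&r\\r^T&-r^Td\end{pmatrix}=G^T\begin{pmatrix}E&w\\w^T&d^Tw\end{pmatrix}G,\qquad G=\begin{pmatrix}I&-d\\0&1\end{pmatrix}. \tag{3.4}$$
The matrix $E_+$ is the Schur complement of the last diagonal entry on the left. Taking determinants proves (3.3). The case $j=0$ of (3.1) follows from $\|r\|\le D_1+a$. Let $j\ge1$.

Suppose first that $\|r\|\ge a$, so that $\|r\|+a\le(2/c)|r^Td|$. A minor of $E_+$ of order $j$, multiplied by $-r^Td$, is a minor of order $j+1$ of the left side of (3.4). By the Cauchy–Binet formula, it is bounded by a constant times the largest minor of order $j+1$ of the middle factor on the right. Such a minor is

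- $O(D_{j+1})$ if it uses neither the last row nor the last column;
- $O(aD_j)$ if it uses exactly one of them;
- $O(|d^Tw|D_j+a^2D_{j-1})$ if it uses both.

For $j=n$ only the third case occurs. This proves (3.1) and (3.2).

Suppose next that $\|r\|<a$. Then $E_+-E$ has rank one and norm at most $a/c$, so
$$D_j(E_+)\le C(D_j+aD_{j-1}).$$
This gives (3.1). Also $\sigma_n(E)\le\|Ed\|\le2a$, so $D_n\le2aD_{n-1}$, and (3.2) follows. □

In (3.2), the only term of first order in $w$ involves the scalar $d^Tw$. This is the scalar that the Zhang–Deng–Chen condition makes small.

**Theorem 3.1.** *Suppose that A1–A3 hold, and that (1.2), (1.3) and (2.3) hold for all large $k$. Then $\{x_k\}$ converges Q-superlinearly, with R-order at least $\rho_n$. If (2.4) also holds, and in particular for the Zhang–Deng–Chen condition, the R-order is at least $\omega_n$.*

*Proof.* We consider only large $k$. By (1.2), $g_{k+1}=\|s_k\|r_k-(z_k-y_k)$. Hence
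$$e_{k+1}\le C\varepsilon_k(\|r_k\|+\varepsilon_k). \tag{3.5}$$
Since $\varepsilon_k\le e_k+e_{k+1}$ and $\varepsilon_k\to0$, this gives $e_{k+1}=o(\|r_k\|+e_k)$. By Lemma 3.1 and (2.7), there is a constant $L$ with
$$V(E_{k+1})\le V(E_k)-\|r_k\|+L(e_k+e_{k+1}).$$
Thus $\Phi_k=V(E_k)+(L+1)e_k$ satisfies
$$\Phi_{k+1}\le\Phi_k-\tfrac12(\|r_k\|+e_k).$$
It follows that $E_k$ is bounded and $r_k\to0$. By (3.5), eventually $\varepsilon_k=e_k$ and
$$e_{k+1}\le Ce_k(\|r_k\|+e_k). \tag{3.6}$$
This proves Q-superlinear convergence.

Put $X_j(k)=e_kD_j(E_k)$. Then $X_0(k)=e_k$, and every $X_j(k)$ tends to zero. We combine (3.6) with Lemma 3.2, taking $a=Ce_k$. For some $C_0\ge1$,
$$X_j(k+1)\le C_0\bigl(X_{j+1}+X_0X_j+X_0^2X_{j-1}\bigr),\qquad0\le j<n, \tag{3.7}$$
$$X_n(k+1)\le C_0\bigl(\psi X_n+X_0^2X_{n-1}\bigr), \tag{3.8}$$
where the right sides are evaluated at $k$. In general we may take $\psi=X_0$. Under (2.4) we may take $\psi=X_1+X_0^2$, because $e_{k+1}\le C(X_1+X_0^2)$ by (3.7).

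Let $t=\rho_n$ in the general case and $t=\omega_n$ under (2.4). In both cases $1<t<2$, $t^{n-1}(t^2-1)\le2$ and $t^{n-1}(t-1)<1$. Therefore
$$t^{j+1}\le1+t^j\quad(0\le j<n),\qquad t^{j+1}\le2+t^{j-1}\quad(1\le j\le n). \tag{3.9}$$
For the term $\psi X_n$, we have $t^{n+1}=1+t^n$ in the general case. Under (2.4) we have $t^{n+1}\le t+t^n\le2+t^n$.

Set $K=2C_0$, and choose $b>0$ with $C_0(b+b^2+b^2K)\le1/2$. Take $k_0$ large enough that $X_j(k_0)<bK^{-j}$ for all $j$. Then there is $\theta\in(0,1)$ such that
$$X_j(k_0+l)\le bK^{-j}\theta^{\,t^{l+j}},\qquad0\le j\le n, \tag{3.10}$$
holds for $l=0$.

Assume (3.10) for some $l$ and insert it into (3.7) and (3.8). By the inequalities for $t$, every term in the bound for $X_j$ contains $\theta$ to a power at least $t^{l+j+1}$. The coefficients sum to at most
$$bK^{-j}\,C_0\,(K^{-1}+b+b^2+b^2K)\le bK^{-j}.$$
Thus (3.10) holds for all $l$. The case $j=0$ is the assertion. □

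## §4. Exact order of MSR1

In this section A2 and A3 are not assumed. We treat any modified secant condition with the following property.

**Assumption.**

*A4. The expansion (2.5) holds uniformly for small $\varepsilon_k$. Here $W$ is positively homogeneous of degree two, real analytic away from the origin, and not identically zero.*

We distinguish **Case I**, in which $s^TW(s)\equiv0$, from **Case II**, in which $s^TW(s)\not\equiv0$.

The iteration (1.2), (1.3) is invariant under the change of variables $x\mapsto H_*^{1/2}(x-x_*)$. This change replaces $W(s)$ by $H_*^{-1/2}W(H_*^{-1/2}s)$. It preserves A4, the two cases and null sets, and it preserves A2 up to the value of $c$. In the two lemmas below and in the proof of Theorem 4.1, we therefore take $x_*=0$ and $H_*=I$.

The first lemma describes the limiting directions of the steps. Given a vector $p_0=p$ and a symmetric matrix $P_0=P$, define
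$$p_{k+1}=P_kp_k,\qquad P_{k+1}=P_k-\frac{p_{k+1}p_{k+1}^T}{p_k^Tp_{k+1}},\qquad0\le k<n. \tag{4.1}$$
Let $p_{n+1}\ne0$ be orthogonal to $p_1,\dots,p_{n-1}$, and extend the sequence with period $n+2$. Put $\bar d_i=p_i/\|p_i\|$.

**Lemma 4.1.** *Suppose that A4 holds. For almost every $(p,P)$, the matrix $P$ is nonsingular, (4.1) is well defined, and the following statements hold.*

*(i) We have $\bar d_i^T\bar d_{i+1}\ne0$ for all $i$, and $\bar d_i^T\bar d_j=0$ for $2\le|i-j|\le n$. Any $n$ consecutive vectors are linearly independent.*

*(ii) In Case I, $\bar d_{i-1}^TW(\pm\bar d_i)\ne0$ for all $i$, and $W(-\bar d_0)^TP^{-1}W(-\bar d_0)\ne0$. In Case II, $\bar d_i^TW(\pm\bar d_i)\ne0$ for all $i$.*

*Proof.* The denominators $p_k^TP_kp_k$ are rational functions of $(p,P)$. Suppose that $P$ is positive definite and that $p,Pp,\dots,P^{n-1}p$ are independent. By induction, $P_k$ is positive semidefinite with kernel $\operatorname{span}\{p_0,\dots,p_{k-1}\}$, and
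$$p_k-P^kp\in\operatorname{span}\{p,\dots,P^{k-1}p\}.$$
So $p_k$ lies outside that kernel for $k<n$, and no denominator vanishes. Hence the denominators are nonzero almost everywhere.

Whenever (4.1) is defined, $P_k$ annihilates $p_0,\dots,p_{k-1}$. Thus $p_{k+1}$ is orthogonal to these vectors, and it is not orthogonal to $p_k$. Taking inner products of a linear relation among $p_1,\dots,p_n$ with $p_0,p_1,\dots$ in turn shows that the relation is trivial. The same holds for $p_0,\dots,p_{n-1}$, using $p_n,p_{n-1},\dots$. Hence $p_{n+1}$ is orthogonal to neither $p_0$ nor $p_n$. This proves the assertions on inner products in (i). The same triangular argument now applies to any $n$ consecutive vectors.

For $Q\in SO(n)$, replacing $(p,P)$ by $(Qp,QPQ^T)$ replaces each $\bar d_i$ by $\pm Q\bar d_i$. In Case I, fix $i$ and a sign, and consider
$$Q\mapsto(Q\bar d_{i-1})^TW(\pm Q\bar d_i).$$
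This function is analytic on the connected group $SO(n)$. Choose a unit vector $d$ with $W(d)\ne0$, and recall that $W(d)\perp d$. There is a rotation that sends $\pm\bar d_i$ to $d$, and sends the component of $\bar d_{i-1}$ orthogonal to $\bar d_i$ to a nonzero multiple of $W(d)$. So the function is not identically zero, and it is nonzero almost everywhere. In Case II the same conclusion holds for $Q\mapsto(Q\bar d_i)^TW(\pm Q\bar d_i)$.

Lebesgue measure on the pairs $(p,P)$ is invariant under rotations, so Fubini's theorem gives the conditions on the $\bar d_i$ in (ii). Finally, $W(-p)\ne0$ for almost every $p$. For such $p$, the rational function $P\mapsto W(-p)^TP^{-1}W(-p)$ is nonzero almost everywhere. □

Configurations of $n+2$ vectors with property (i) are known in geometry as Napier cycles [4].

Write $\sigma_j(k)=\sigma_j(E_k)$. When $E_k$ is nonsingular, put
$$\mu_k=\frac{e_k}{\sigma_n(k)},\qquad\Gamma_k=\bigl|d_k^Tw_k-w_k^TE_k^{-1}w_k\bigr|.$$

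**Lemma 4.2.** *Suppose that A1 and A4 hold, and fix $c\in(0,1]$. There is $\zeta_0\in(0,1)$ with the following property. If $E_k$ is nonsingular, $e_k>0$ and $\sigma_1(k),\mu_k\le\zeta_0$, then*
$$x_{k+1}=E_kx_k+O\bigl((\sigma_1(k)+\mu_k)\sigma_1(k)e_k\bigr), \tag{4.2}$$
$$d_k=-x_k/e_k+O(\sigma_1(k)),\qquad w_k=e_k\bigl(W(d_k)+O(\sigma_1(k))\bigr). \tag{4.3}$$
*If moreover $|d_k^TE_kd_k|\ge c\,\sigma_1(k)$, then $|r_k^Td_k|\ge(c/2)\|r_k\|>0$ and*
$$e_{k+1}\asymp\sigma_1(k)e_k,\qquad\sigma_j(k+1)\asymp\sigma_{j+1}(k)\quad(j<n),\qquad\sigma_n(k+1)\asymp\Gamma_k, \tag{4.4}$$
$$\|E_{k+1}v\|\le C(\|E_kv\|+e_k)\qquad\text{for }\|v\|=1. \tag{4.5}$$

*Proof.* We have $s_k=-(I+E_k)^{-1}(x_k+O(e_k^2))$ and $e_k\le\mu_k\sigma_1(k)$. These relations give (4.2) and, with (2.5), also (4.3). In particular $\|w_k\|\le C\mu_k\sigma_n(k)$.

Now assume the additional condition. For small $\zeta_0$, the relation $r_k=w_k-E_kd_k$ gives the denominator bound and $|r_k^Td_k|\asymp\|r_k\|\asymp\sigma_1(k)$. We also get $\|E_kx_k\|\asymp\sigma_1(k)e_k$, which proves the first part of (4.4).

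Since the update has rank one, $\sigma_j(k+1)\ge\sigma_{j+1}(k)$ for $j<n$. On the other hand, (3.1) with $a=\sigma_n(k)$ gives
$$\sigma_1(k+1)\cdots\sigma_j(k+1)\le C\,\sigma_2(k)\cdots\sigma_{j+1}(k).$$
Together these prove the second part of (4.4). The third part then follows from (3.3). Finally, (4.5) follows from
$$E_{k+1}v=E_kv+r_k\,\frac{w_k^Tv-d_k^TE_kv}{r_k^Td_k}.\qquad\square$$

**Theorem 4.1.** *Suppose that A1 and A4 hold. For almost every $p\in\boldsymbol R^n$ and symmetric $P$, there is $\delta_*>0$ with the following property. Let*
$$x_0=x_*+\delta_1p,\qquad B_0=H_*+\delta_2P,\qquad\delta_1,\delta_2>0,\qquad\frac{\delta_1}{\delta_2}+\frac{\delta_2^2}{\delta_1}\le\delta_*. \tag{4.6}$$
*Then the iteration (1.2), (1.3) is well defined and satisfies A2 and A3. The matrices $B_k$ are positive definite and converge to $H_*$. Moreover,*
$$e_{k+n+1}\asymp e_{k+n-1}\,e_k^2\quad\text{in Case I},\qquad e_{k+n+1}\asymp e_{k+n}\,e_k\quad\text{in Case II}. \tag{4.7}$$
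*The R-order is exactly $\omega_n$ in Case I and exactly $\rho_n$ in Case II.*

For example, (4.6) holds with $\delta_1=h^3$ and $\delta_2=h^2$ for all small $h>0$.

*Proof.* Fix $(p,P)$ as in Lemma 4.1. Define
$$\chi_k=\begin{cases}e_k^2/\sigma_n(k)&\text{in Case I},\\ e_k&\text{in Case II},\end{cases}\qquad\lambda_k=\frac{\sigma_1(k)e_k}{\chi_k},\qquad m_k=\mu_k+\lambda_k.$$
Thus $\sigma_1(k)=\mu_k\lambda_k$ in Case I and $\sigma_1(k)=\lambda_k$ in Case II. If $m_k\le1$, then $\sigma_1(k)\le m_k$ and $\chi_k\le e_k$. By (4.6), $m_0\to0$ as $\delta_*\to0$. Put $h_k=2^{-k}m_0$. All constants below are independent of $k$, $\delta_1$ and $\delta_2$.

Call $d_i$ *close* if $\operatorname{dist}(d_i,\pm\bar d_i)\le\zeta$. By Lemma 4.1 and periodicity, we can fix $\zeta,c\in(0,1)$ such that:

- (a) any $n$ consecutive close vectors form a matrix with smallest singular value at least $\sqrt{2c}$;
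- (b) close vectors satisfy $(d_{i-1}^TW(d_i))^2\ge2c$ in Case I, and $|d_i^TW(d_i)|\ge2c$ in Case II;
- (c) $|\bar d_i^TP_i\bar d_i|\ge2c\|P_i\|$ for $0\le i<n$, and in Case I also $\sigma_n(P)\,|W(-\bar d_0)^TP^{-1}W(-\bar d_0)|\ge2c$.

Take $\zeta_0$ from Lemma 4.2. Call an index $k$ *regular* if $E_k$ is nonsingular, $e_k>0$, $d_k$ is close, and
$$m_k\le\zeta_0,\qquad|d_k^TE_kd_k|\ge c\,\sigma_1(k),\qquad\Gamma_k\ge c\chi_k. \tag{4.8}$$
Assume that $0,\dots,k-1$ are regular. We show that $k$ is regular if $\delta_*$ is below a threshold independent of $k$.

*Step 1: separation of the singular values.* Let $l<k$. By (4.3), $|w_l^TE_l^{-1}w_l|\le C\mu_le_l$. Also $|d_l^Tw_l|\le Ce_l$, and in Case I this improves to $|d_l^Tw_l|\le C\sigma_1(l)e_l=C\lambda_l\chi_l$. Hence $\Gamma_l\le C\chi_l$ in both cases. By (4.4) and (4.8),
$$\sigma_n(l+1)\asymp\chi_l. \tag{4.9}$$
In particular $E_k$ is nonsingular and $e_k>0$. Define
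$$\alpha_j(l)=\frac{\sigma_{j+1}(l)}{\sigma_j(l)}\quad(1\le j<n),\qquad\beta_i(l)=\frac{\|E_ld_{l-i}\|}{\sigma_{n-i}(l)}\quad(1\le i\le\min\{l,n-1\}).$$
From (4.4), (4.5), (4.9) and $E_{l+1}d_l=w_l$, we obtain
$$\alpha_{n-1}(l+1)\le C\mu_l,\qquad\alpha_j(l+1)\le C\alpha_{j+1}(l)\quad(j\le n-2),$$
$$\beta_1(l+1)\le C\mu_l,\qquad\beta_{i+1}(l+1)\le C(\beta_i(l)+\mu_l)\quad(i\le n-2).$$
We also have $\mu_{l+1}\asymp\lambda_l$. Consequently $\lambda_{l+1}\asymp\alpha_1(l)\mu_l$ in Case I, while $\lambda_{l+1}\asymp\alpha_1(l)\lambda_l$ in Case II.

Since $\alpha_1\le1$, it follows that $m_{l+1}\le Cm_l$. So $m_l\le Cm_0$ for $l\le\min\{k,n\}$. For $l\ge n-1$ we have $\alpha_1(l)\le Cm_{l-n+1}$. Therefore, when $n-1\le l\le k-2$,
$$m_{l+2}\le C\bigl(\alpha_1(l)+\alpha_1(l+1)\bigr)m_l\le C(m_{l-n+1}+m_{l-n+2})\,m_l.$$
If $m_0$ is small, induction gives $m_{l+2}\le m_l/4$ in this range. We conclude that, for $l\le k$,
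$$m_l\le Ch_l,\qquad\alpha_j(l)\le Ch_l\quad(j\ge n-l),\qquad\beta_i(l)\le Ch_l. \tag{4.10}$$
In particular $m_k\le\zeta_0$ for small $m_0$, so (4.2) and (4.3) apply at the index $k$.

*Step 2: the direction $d_k$ is close.* For $l\le\min\{k,n\}$, relations (2.2), (4.2) and (4.3) show successively that, as $\delta_*\to0$,
$$\frac{x_l}{\delta_1\delta_2^{\,l}}\to p_l,\qquad\frac{E_l}{\delta_2}\to P_l,\qquad d_l\to-\bar d_l. \tag{4.11}$$

For $n-1\le l\le k$, let $N_l$ be a unit normal to $d_{l-n+1},\dots,d_{l-1}$. Let $v_l$ be a unit eigenvector of $E_l$ for the eigenvalue of largest modulus. Since $|v_l^Td_{l-i}|\le\beta_i(l)$ for $1\le i<n$, property (a) and (4.10) give
$$v_l=\pm N_l+O(h_l). \tag{4.12}$$
If $l<k$, then (4.2)–(4.4) and $\alpha_1(l)\le Ch_l$ give $d_{l+1}=\pm v_l+O(h_l)$. Thus
$$d_{l+1}=\pm N_l+O(h_l),\qquad n-1\le l<k. \tag{4.13}$$
The normal to $\bar d_{l-n+1},\dots,\bar d_{l-1}$ is $\pm\bar d_{l+1}$. So (4.11) and (4.13) show that $\operatorname{dist}(d_i,\pm\bar d_i)\to0$ for each $i\le\min\{k,2n-1\}$.

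Now let $2n-1\le l<k$. Apply (4.13) at the indices $l-n,\dots,l-2$. It shows that $d_{l-n-1}$ is orthogonal to each of $d_{l-n+1},\dots,d_{l-1}$ up to $O(h_l)$. Hence $d_{l-n-1}=\pm N_l+O(h_l)$, and
$$d_{l+1}=\pm d_{l-n-1}+O(h_l).$$
The sequence $\bar d_i$ has period $n+2$, and $\sum h_l=2m_0$. For $k\ge2n$ we therefore have
$$\operatorname{dist}(d_k,\pm\bar d_k)\le\max_{i\le2n-1}\operatorname{dist}(d_i,\pm\bar d_i)+Cm_0.$$
So $d_k$ is close for small $\delta_*$, uniformly in $k$.

*Step 3: the last two inequalities in (4.8).* For $k<n$, the bound on $d_k^TE_kd_k$ follows from (4.11) and (c). For $k\ge n$, relations (4.10), (4.12) and (a) give
$$\frac{|d_k^TE_kd_k|}{\sigma_1(k)}\ge(v_k^Td_k)^2-\alpha_1(k)\ge2c-Ch_k.$$

In Case II, (4.3) gives $\Gamma_k/\chi_k=|d_k^TW(d_k)|+O(h_k)$, and (b) applies.

In Case I we have $|d_k^Tw_k|\le C\lambda_k\chi_k\le Ch_k\chi_k$. For $k=0$, the bound on $\Gamma_0$ follows from (4.3) and (c). For $k\ge1$, let $v$ be a unit eigenvector of $E_k$ for the eigenvalue of smallest modulus. The component of $d_{k-1}$ orthogonal to $v$ has norm at most $\beta_1(k)$. The other eigenvalues contribute $O(\alpha_{n-1}(k)\chi_k)$ to $w_k^TE_k^{-1}w_k$. Hence
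$$\Gamma_k/\chi_k=\bigl(d_{k-1}^TW(d_k)\bigr)^2+O(h_k),$$
and (b) applies again.

Thus $k$ is regular for small $\delta_*$, and by induction every index is regular. Lemma 4.2 and (4.10) now give A2, A3 and the assertions on $B_k$.

*Step 4: the order.* By (4.4),
$$e_{k+n}/e_{k+n-1}\asymp\sigma_1(k+n-1)\asymp\sigma_n(k).$$
In Case II, (4.9) reads $\sigma_n(k+1)\asymp e_k$. In Case I it reads
$$\sigma_n(k+1)\,\sigma_n(k)\asymp e_k^2.$$
These relations give (4.7).

Put $a_k=-\log e_k$, so that $a_k\to\infty$. In Case I,
$$a_{k+n+1}=a_{k+n-1}+2a_k+O(1).$$
For a large constant $L$, the sequence $a_k-L$ satisfies the homogeneous recurrence with $\ge$ in place of equality, and $a_k+L$ satisfies it with $\le$. Both sequences are eventually positive. Comparison with multiples of $\omega_n^k$ gives $a_k\asymp\omega_n^k$. The same argument gives $a_k\asymp\rho_n^k$ in Case II. □

**Corollary 4.1.** *Suppose that A1 holds and $T\ne0$. Let $z_k$ be given by (2.1), with $u_k=s_k$ for all $k$ or $u_k=y_k$ for all $k$. For the starting data of Theorem 4.1, the R-order is exactly $\omega_n$ if $(\kappa,\nu)=(3,0)$, and exactly $\rho_n$ for every other $(\kappa,\nu)$. These numbers are also the worst-case R-orders over all runs of (1.2), (1.3) that satisfy A2 and A3.*

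*Proof.* By (2.6),
$$s^TW(s)=\frac{\kappa-3}6\,T[s,s,s]+\nu\|H_*s\|\|s\|^2.$$
The first term is odd in $s$ and the second is even. So the sum vanishes identically only for $(\kappa,\nu)=(3,0)$. Every other pair satisfies A4 and belongs to Case II.

Suppose that $(\kappa,\nu)=(3,0)$ and $W\equiv0$. Then the gradient of $T[s,s,s]$ is everywhere parallel to $Ms$. Hence this cubic form is constant on the ellipsoid $s^TMs=1$, which is connected because $n\ge2$. Being odd, the form vanishes, contrary to $T\ne0$. Thus A4 holds, and we are in Case I.

The result follows from Theorems 3.1 and 4.1. □

The exceptional sets are null, so any finite collection of these conditions can be compared from the same $(x_0,B_0)$. From such data, the number of correct digits obtained with the Zhang–Deng–Chen condition, divided by the number obtained with any other condition in the collection, tends to infinity.

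## §5. Order of MSR1 with a trust region

We recall the algorithm of [8], which is modeled on [1]. Put
$$Ared_k=f(x_k)-f(x_k+s_k),\qquad Pred_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k.$$

**Algorithm TRMSR1.**

*Step 0. Choose $x_0$, a symmetric $B_0$, positive numbers $\Delta_0,\gamma_1,\gamma_2$, and parameters $0<\xi<0.1$ and $0<\tau_1<1<\tau_2$. Set $k=0$.*

*Step 1. Choose $s_k$ with $\|s_k\|\le\Delta_k$ and*
$$Pred_k\ge\gamma_1\|g_k\|\min\{\Delta_k,\ \gamma_2\|g_k\|/\|B_k\|\}, \tag{5.1}$$
*such that $B_ks_k=-g_k$ whenever $\|s_k\|<0.8\Delta_k$.*

*Step 2. Let $R_k=Ared_k/Pred_k$. Put $x_{k+1}=x_k+s_k$ if $R_k>\xi$, and $x_{k+1}=x_k$ otherwise.*

*Step 3. Put $\Delta_{k+1}=\tau_2\Delta_k$ if $R_k>0.75$ and $\|s_k\|\ge0.8\Delta_k$. Put $\Delta_{k+1}=\tau_1\Delta_k$ if $R_k<0.1$. In all other cases put $\Delta_{k+1}=\Delta_k$.*

*Step 4. Apply (1.3), whether or not the step was accepted. Increase $k$ and return to Step 1.*

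**Theorem 5.1.** *Consider a run of Algorithm TRMSR1 with $g_k\ne0$ for all $k$. Suppose that A1–A3 hold, that $\{B_k\}$ is bounded, and that (2.3) holds whenever $\varepsilon_k$ is small. Then (1.2) holds for all large $k$. Consequently the R-order is at least $\rho_n$, and it is at least $\omega_n$ for the Zhang–Deng–Chen condition.*

*Proof.* By A3, the accepted steps tend to zero. An enlargement of the radius occurs only at an accepted step, and it gives $\Delta_{k+1}\le\tau_2\|s_k\|/0.8$. So the radii are bounded, and they tend to zero if infinitely many steps are rejected. In either case $s_k\to0$, and hence $\varepsilon_k\to0$.

We claim that there is $\delta>0$ such that, for large $k$, the inequality $\|r_k\|\le\delta$ implies $R_k>0.75$. Let $\lambda_*$ be the least eigenvalue of $H_*$. If $\|r_k\|+\varepsilon_k$ is small, then $d_k^TB_kd_k\ge\lambda_*/2$. Since $Pred_k>0$, we get $\|s_k\|\le4\|g_k\|/\lambda_*$. By (5.1) and the boundedness of $B_k$, it follows that $Pred_k\ge C^{-1}\|s_k\|^2$. Taylor's theorem gives
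$$|Ared_k-Pred_k|\le C(\|r_k\|+\varepsilon_k)\|s_k\|^2,$$
and the claim follows. If also $\|s_k\|<0.8\Delta_k$, then (1.2) and (3.5) hold. After decreasing $\delta$, we then have $\varepsilon_k=e_k$ and $e_{k+1}\le e_k/2$.

Fix a large $k_0$ and put $\bar\varepsilon=\sup_{l\ge k_0}\varepsilon_l$. Among the indices $l\in[k_0,k]$, let $J_1$ count those with $\|r_l\|>\delta$. Let $J_2$ count those with $\|r_l\|\le\delta$ and $\|s_l\|\ge0.8\Delta_l$. Only indices of the first kind can reduce the radius, and each index of the second kind enlarges it. Since the radii are bounded,
$$J_2\le\frac{\log(1/\tau_1)}{\log\tau_2}\,J_1+C(k_0). \tag{5.2}$$

The remaining indices form at most $J_1+J_2+1$ blocks. Within each block the error is at least halved at every step. Hence
$$\sum_{l=k_0}^k\varepsilon_l\le3\bar\varepsilon\,(J_1+J_2+1).$$
Summing Lemma 3.1 and using (2.7), we obtain
$$\delta J_1\le V(E_{k_0})+C\bar\varepsilon\,(J_1+J_2+1),$$
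where $C$ is independent of $k_0$ and $k$. Choose $k_0$ so that $\bar\varepsilon$ is small enough. Then this inequality and (5.2) bound $J_1$ and $J_2$ independently of $k$. Thus (1.2) holds eventually, and Theorem 3.1 applies. □

Narushima [8, Theorem 4.1] obtains A3 when A2 holds for all $k$, the Hessian is Lipschitz continuous, the matrices are bounded, the iterates stay in a compact convex set, and $x_*$ is the only stationary point, with $H_*$ positive definite. Under those hypotheses and A1, Theorem 5.1 strengthens the $(n+1)$-step superlinear convergence proved in [8].

The orders in Theorem 5.1 are also attained. Fix $\Delta_0$ and solve the trust region subproblems exactly. For small $\delta_*$, the runs of Theorem 4.1 have uniformly small $s_k$ and $E_k$. All their steps are then interior and accepted, so Algorithm TRMSR1 reproduces them.

## §6. Concluding remarks

The source of the acceleration is the identity (3.3). In the runs of Theorem 4.1, each update removes the largest singular value of $B_k-H_*$ and creates a new smallest one. With the ordinary condition, the new value has size $e_k$. The Zhang–Deng–Chen condition cancels that term and leaves one of size $e_k^2/\sigma_n(E_k)$. A correction that cancels the term only partly, such as the Wei–Li–Qi correction, leaves the order unchanged.

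The gain occurs in every dimension $n\ge2$, but it is small when $n$ is large. The equation $\omega_n^{\,q}(\omega_n-1)=1$ has the solution
$$q=n-1+\frac{\log((1+\omega_n)/2)}{\log\omega_n}=n-\frac12+o(1).$$
Thus $\omega_n$ is asymptotically the secant order for half a variable fewer. The results are asymptotic and concern exact arithmetic. They do not conflict with the experiments in [8], where the Zhang–Deng–Chen variant was not the best performer at a fixed tolerance.

Two restrictions remain. Theorems 3.1 and 5.1 assume the denominator condition and so do not cover runs with infinitely many skipped updates. Theorem 4.1 is proved only in the range (4.6). Whether the same orders hold for almost all starting data in a full neighborhood of $(x_*,H_*)$ is left open.
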